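# A Paper-Folding Proof of the Birge–Gana Pivot Count for Van der Heyden's Variable Dimension Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Birge and Gana proved that Van der Heyden's variable dimension algorithm takes $2^n-1$ pivot steps on a certain triangular linear complementarity problem of order $n$. We give a short, self-contained proof. In suitable coordinates, back substitution in this problem folds an interval in half repeatedly. The $k$th cycle of the algorithm pivots once at each of the $2^{k-1}-1$ creases and once more to finish. The same count holds for Dantzig and Cottle's principal pivoting method when it distinguishes the negative variable of least index.

**KEYWORDS:** Linear complementarity problem, pivoting algorithms, worst case complexity, tent map.

## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for $w,z\in\mathbb R^n$ with

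$$w-Mz=q, \tag{1}$$

$$w\ge 0,\qquad z\ge 0,\qquad w^Tz=0. \tag{2}$$

Murty [7] (see also [8, Chapter 6]) constructed triangular problems on which Lemke's method and his own Bard-type method take exponentially many steps. Cottle [3] related the bases visited on these problems to the Gray code. Birge and Gana [1] then treated Van der Heyden's variable dimension algorithm (VDA) [10] and Dantzig and Cottle's principal pivoting method (PPM) [4]. Exponential counts for other families appear in [5], for PPM on problems arising from games, and in [2], for a least-index rule on triangular absolute value equations.

The problem studied in [1] is $\mathrm{LCP}(\tilde q(n),\tilde M(n))$, where

$$\tilde m_{ij}=\begin{cases}1&\text{if } j=i,\\ 2&\text{if } j>i,\\ 0&\text{if } j<i,\end{cases}\qquad\qquad \tilde q_i=-\sum_{j=i}^n2^j=2^i-2^{n+1}. \tag{3}$$

The main theorem of [1] says that the VDA solves it in exactly $2^n-1$ pivot steps. That proof, the only earlier one we know, has four parts:

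- a sign lemma of Cottle for $2\times2$ matrices;
- a monotonicity lemma based on P-matrix theory;
- an induction on the tableaus of a parametric LCP, modeled on [7];
- a further induction, using the fact that no basis recurs.

In this paper we write down the path of the algorithm explicitly and count its corners with one telescoping identity. No tableau is computed, and no result on P-matrices, convergence or nondegeneracy is used. We keep from [1] the idea of treating $z_k$ as a parameter. That repeated folding, or iteration of the tent map, creates exponentially many linear pieces is classical; it is used for neural networks in [6] and [9], for example. Our contribution is the observation that back substitution in (3) is such a folding, and the proof that results from it.

## 2. A Folding Interpretation of the VDA

We call $(w_i,z_i)$ *pair $i$*, and each of its members the *complement* of the other. Pair $i$ is *settled* if $w_i\ge0$, $z_i\ge0$ and $w_iz_i=0$. The algorithm, in the form analyzed in [1], is as follows.

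**VDA.**

**Step 0:** Start from the basis $w$, at the point $(w,z)=(q,0)$.

**Step 1:** Stop if $w\ge0$. Otherwise let $k$ be the least index with $w_k<0$, and make $z_k$ the driving variable, to be increased.

**Step 2:** Move the driving variable, holding the other nonbasic variables at zero, until a basic variable of index at most $k$ reaches zero. Exchange the two. This is one *pivot step*.

- (a) If the leaving variable has index less than $k$, make its complement the driving variable, to be increased, and repeat Step 2.
- (b) If it is $w_k$, return to Step 1.
- (c) If it is $z_k$, go to Step 3.

**Step 3:** Reset $k$ to the largest index with $z_k>0$. Make $w_k$ the driving variable, to be decreased, and go to Step 2.

**Remarks.**

1. If a basic solution has exactly $n$ nonzero variables, then these variables form the basis.
2. For a basis $B$ and a driving variable $y$, the solutions of (1) that vanish outside $B\cup\{y\}$ form a line parametrized by $y$. Step 2 moves along this line.

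From now on the data are those of (3). Put

$$s_i=2^n-\sum_{j>i}z_j\qquad(0\le i\le n).$$

Row $i$ of (1) then reads

$$z_i-w_i=2s_i-2^i. \tag{4}$$

Hence pair $i$ is settled if and only if

$$z_i=\max(2s_i-2^i,\,0),\qquad w_i=\max(2^i-2s_i,\,0). \tag{5}$$

In that case $s_{i-1}=s_i-z_i$ becomes

$$s_{i-1}=\min(s_i,\;2^i-s_i). \tag{6}$$

This map folds the interval $[0,2^i]$ at its midpoint. By (5), both members of pair $i$ vanish exactly when $s_i$ lies on the crease, that is, when $s_i=2^{i-1}$.

Fix $k\in\{1,\dots,n\}$ and let $c_k=-\tilde q_k=2^{n+1}-2^k$. For $0\le t\le c_k$, let $P_k(t)$ be the solution of (1) in which

$$z_k=t,\qquad z_j=0\ \text{ for } j>k,\qquad \text{pairs } 1,\dots,k-1 \text{ are settled}.$$

There is exactly one such solution, and it depends continuously on $t$. Indeed, the rows of index at least $k$ give

$$w_k=t-c_k,\qquad w_j=\tilde q_j<0\quad(j>k), \tag{7}$$

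and (5) and (6) determine pairs $k-1,\dots,1$ in turn, starting from $s_{k-1}=2^n-t$. We shall see that the VDA traverses the paths $P_1,\dots,P_n$ one after another.

## 3. The Pivot Count of the VDA

A strip of length $2^m$, folded in half $m$ times, is creased once at each interior integer. The first lemma states this precisely.

**Lemma 1:** *Let $m\ge0$, and let the real numbers $s_m,\dots,s_0$ satisfy (6) for $1\le i\le m$. The number of indices $i\in\{1,\dots,m\}$ with $s_i=2^{i-1}$ is one if $s_m$ is an integer with $0<s_m<2^m$, and zero otherwise.*

**Proof:** Let $J_i$ be the set of integers strictly between $0$ and $2^i$. By (6), $s_{i-1}\in J_{i-1}$ if and only if $s_i\in J_i$ and $s_i\neq2^{i-1}$. Writing $[\,\cdot\,]$ for the indicator of a statement, we therefore have

$$[s_i=2^{i-1}]=[s_i\in J_i]-[s_{i-1}\in J_{i-1}].$$

Sum over $i=1,\dots,m$, and note that $J_0$ is empty. ∎

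**Lemma 2:** *If the VDA enters Step 1 at $P_k(0)$, then it next enters Step 1 at $P_k(c_k)$, after exactly $2^{k-1}$ pivot steps. The leaving variable is unique in each of these steps.*

**Proof:** Write $P=P_k$ and $N=2^{k-1}$. Call $t$ a *crease* if both members of some pair $i<k$ vanish at $P(t)$. By Lemma 1 with $m=k-1$ and $s_m=2^n-t$, the creases are the $N-1$ integers strictly between $2^n-N$ and $2^n$, and exactly one pair $i<k$ vanishes at each. They lie in $(0,c_k)$, since $N<2^n\le c_k$. List the creases together with the two endpoints as

$$0=t_0<t_1<\dots<t_N=c_k .$$

*The segments of the path.* On $(t_{r-1},t_r)$, each difference $z_i-w_i$ with $i<k$ is continuous and nonzero, so it keeps its sign. By (5)–(7), $P$ is therefore affine on $[t_{r-1},t_r]$. The same $n+1$ variables are nonzero throughout the open interval: $z_k$, the variables $w_k,\dots,w_n$, and one member of each pair $i<k$. Call this set $S_r$. At each end of the interval exactly one member of $S_r$ vanishes. It is $z_k$ at $t_0$, it is $w_k$ at $t_N$, and at a crease it belongs to the vanishing pair.

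Suppose pair $i$ vanishes at the crease $t_r$. No pair $j$ with $i<j<k$ vanishes there, so (6) gives $s_i=\pm t+\text{constant}$ near $t_r$. By (4), $z_i-w_i$ changes sign at $t_r$. The other differences $z_j-w_j$ with $j<k$ are nonzero at $t_r$ and keep their signs. Thus

$$S_{r+1}\text{ is } S_r \text{ with the member that vanishes at } t_r \text{ replaced by its complement.} \tag{8}$$

*The algorithm follows the segments.* We claim that the $r$th step starts at $P(t_{r-1})$ and increases the member $y$ of $S_r$ that vanishes there. This holds for $r=1$, because by (7) Step 1 selects the index $k$ and the driving variable $z_k$.

Assume the claim for $r$. By Remark 1 the basis is $S_r\setminus\{y\}$. By Remark 2 the step moves along the segment from $P(t_{r-1})$ to $P(t_r)$, on which $y$ increases from zero. No basic variable vanishes before $P(t_r)$. Exactly one vanishes there, and its index is at most $k$. So the step ends at $P(t_r)$, and this variable leaves. If $r<N$, case (a) applies, and (8) gives the claim for $r+1$. If $r=N$, then $w_k$ leaves and case (b) applies. ∎

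**Theorem** (Birge and Gana [1])**:** *For every $n\ge1$, the VDA solves $\mathrm{LCP}(\tilde q(n),\tilde M(n))$ in exactly $2^n-1$ pivot steps.*

**Proof:** The algorithm starts at $(\tilde q(n),0)=P_1(0)$. At $P_k(c_k)$, pairs $1,\dots,k$ are settled and $z_j=0$ for $j>k$. This point is therefore $P_{k+1}(0)$ if $k<n$, and a solution of the LCP if $k=n$. By Lemma 2, the algorithm stops after $1+2+\dots+2^{n-1}=2^n-1$ steps. ∎

For example, when $n=3$ the seven steps end at $z_1=14$, then at $z_2=7,12$, and then at $z_3=5,6,7,8$. The leaving variables are $w_1$, then $z_1,w_2$, and then $w_1,z_2,z_1,w_3$.

## 4. The Principal Pivoting Method of Dantzig and Cottle

We use the asymmetric version of the method [4], as in [1]. It starts from a complementary basis.

**PPM.**

**Step 1:** Stop if all basic variables are nonnegative. Otherwise *distinguish* a negative basic variable, and make its complement the driving variable.

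**Step 2:** Increase the driving variable until the distinguished variable rises to zero or a nonnegative basic variable falls to zero. Exchange that variable with the driving variable.

- (a) If the distinguished variable has left, return to Step 1.
- (b) Otherwise, make the complement of the leaving variable the driving variable, and repeat Step 2.

**Corollary:** *Consider PPM on $\mathrm{LCP}(\tilde q(n),\tilde M(n))$.*

1. *If it starts from the basis $w$ and always distinguishes the negative variable of least index, it takes exactly $2^n-1$ pivot steps.*
2. *If $n\ge2$ and it starts from the basis $(w_1,\dots,w_{n-2},z_{n-1},w_n)$, which gives problem (7) of [1], it has no choices to make and takes exactly $2^{n-1}$ pivot steps.*

**Proof:** At $P_k(0)$ the negative variable of least index is $w_k$. Along $P_k$, the variables $w_j$ with $j>k$ are negative constants by (7), so they never block. The proof of Lemma 2 therefore applies unchanged to PPM with $w_k$ distinguished. Summing over $k$ gives the first assertion.

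By (5)–(7), the nonzero variables at $P_n(0)$ are

$$w_i=2^n+2^i\quad(i\le n-2),\qquad z_{n-1}=2^n+2^{n-1},\qquad w_n=-2^n.$$

They form the stated basis, and only $w_n$ is negative. The second assertion is thus the case $k=n$ of Lemma 2. ∎

The first assertion does depend on the selection rule. If PPM distinguishes $w_n$ at the basis $w$, it reaches the solution $z_n=2^n$, $w_i=2^i$ $(i<n)$ in one step.

## 5. Conclusion

On the problem of Birge and Gana, settling a complementary pair is the same as folding an interval in half. Their count of $2^n-1$ steps for the VDA, and for PPM with the least-index choice, is then a count of creases. The facts that they establish separately, that $z_n$ increases throughout the last cycle and does so by one unit at every step after the first, can be read off from the creases being consecutive integers.

## References

[1] J. R. Birge and A. Gana, "Computational complexity of Van der Heyden's variable dimension algorithm and Dantzig-Cottle's principal pivoting method for solving LCP's", Technical Report 82-2, Department of Industrial and Operations Engineering, The University of Michigan (Ann Arbor, 1982); also *Mathematical Programming* 26 (1983) 316–325. Our references are to the report.

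[2] C. Chen and Y. Xia, "Linear flip complexity of the Gauss–Southwell rule for absolute value equations", arXiv:2609.12763 (2026).

[3] R. W. Cottle, "Observations on a class of nasty linear complementarity problems", *Discrete Applied Mathematics* 2 (1980) 89–111.

[4] R. W. Cottle and G. B. Dantzig, "Complementary pivot theory of mathematical programming", *Linear Algebra and its Applications* 1 (1968) 103–125.

[5] J. Fearnley, M. Jurdziński and R. Savani, "Linear complementarity algorithms for infinite games", arXiv:0909.5653 (2009).

[6] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio, "On the number of linear regions of deep neural networks", arXiv:1402.1869 (2014).

[7] K. G. Murty, "Computational complexity of complementary pivot methods", *Mathematical Programming Study* 7 (1978) 61–73.

[8] K. G. Murty, *Linear Complementarity, Linear and Nonlinear Programming* (Heldermann, Berlin, 1988).

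[9] M. Telgarsky, "Representation benefits of deep feedforward networks", arXiv:1509.08101 (2015).

[10] L. Van der Heyden, "A variable dimension algorithm for the linear complementarity problem", *Mathematical Programming* 19 (1980) 328–346.
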